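# On Local Convergence of Gradient Descent Ascent: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent ascent (GDA) and the extra-gradient method (EG) are basic tools for minimax optimization. Li, Farnia, Das and Jadbabaie (2022) proved that both converge locally to a differential Stackelberg equilibrium, at a tight linear rate, once the stepsize ratio is at least twice the condition number of the max player. We give a proof of their theorem that takes about a page. Two identities for a single eigenvector locate the spectrum of the Jacobian. One scalar bound then covers both algorithms, and a change of norm handles the nonlinear terms. We keep the original hypotheses, stepsizes and prefactor, and use only elementary linear algebra and the chain rule.

## 1 Introduction

Training a generative adversarial network (Goodfellow et al., 2014), like many other adversarial learning tasks, amounts to solving

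$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x;y), \tag{1}$$

where $f$ need not be convex in $x$ or concave in $y$. The behavior of gradient methods on (1) depends on the ratio $r=\eta_y/\eta_x$ of the two stepsizes. For objectives that are strongly concave in $y$ with condition number $\kappa$, Lin et al. (2020) gave a global guarantee with $r=\Theta(\kappa^2)$. Li et al. (2022) showed that, near a differential Stackelberg equilibrium, the right order is $\Theta(\kappa)$. Their main theorem gives a tight local rate for GDA and EG whenever $r\ge2\kappa$.

The difficulty is to locate the eigenvalues of a nonsymmetric block matrix in which one diagonal block may be indefinite. Li et al. factor its characteristic polynomial and arrive at a complex, matrix-valued rational function of the eigenvalue. They prove an invertibility criterion for complex symmetric matrices, and exclude regions of the plane by six definiteness arguments. They then bound the spectral radii in four cases, and reach nonquadratic objectives by expanding products of perturbed matrices. This suggests a question:

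*Can the convergence rate be read directly from the eigenvector equations?*

It can. After rescaling $y$ by $\sqrt r$, we compare the two blocks of an eigenvector. If the max player holds at least half of its squared norm, that player's curvature outweighs any negative curvature in $x$. If the min player holds more than half, an identity for the Hessian of the primal function forces the eigenvalue to be real and bounds it away from zero.

### 1.1 Summary of contributions

- We prove the spectral estimate from two eigenvector identities (Lemma 5.1). The proof needs no determinant, no matrix function of the eigenvalue and no invertibility criterion.
- We bound the eigenvalues of the GDA and EG iterations by the same expression, for real and complex eigenvalues alike (Lemma 5.2).
- We deduce the main theorem of Li et al. (2022) in full (Theorem 4.2). **The entire proof is Appendices B and C.1.**
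- For completeness, we also treat nondiagonalizable Jacobians, ratios between $\kappa$ and $2\kappa$, and lower bounds. The main proof uses none of these additions.

## 2 Related work

**Local analysis of GDA and EG.** Jin et al. (2020) related strict local minimax points to the stable points of GDA as $r\to\infty$, and Fiez and Ratliff (2021) constructed a finite ratio that suffices. G. Zhang et al. (2022) bounded real and nonreal eigenvalues separately for objectives convex in $x$. The closest work is Li et al. (2022), to whom Theorem 4.2 and the plan of bounding the spectrum of the linearization are due. S. Zhang (2025) refined their spectral analysis and extended the GDA result to Riemannian manifolds. Chae et al. (2024) studied EG at degenerate equilibria. For global convergence under a Polyak–Łojasiewicz condition in $y$, Ha (2026) showed that a ratio of order $\kappa^2$ is necessary.

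**Tools from matrix analysis.** Several of our ingredients are classical, although we prove each one where it is used. Our first identity, (7), is the Rayleigh quotient behind the bounds of Bendixson (1902). It is standard that, for matrices with our sign symmetry, an eigenvector of a nonreal eigenvalue has blocks of equal norm. Benzi and Simoncini (2006) use eigenvector arguments of this kind for saddle point matrices with semidefinite diagonal blocks. Langer and Strauss (2017) give general spectral enclosures for operators with this symmetry. Our nonlinear step is Ostrowski's argument (Ortega and Rheinboldt, 1970, §10.1.3). S. Zhang (2025) also uses it, and Remark 1 of Li et al. (2022) points to a result of this type.

What we add is the use of the second identity, (9), to deal with the indefinite block, together with the common bound (10) for the two algorithms.

## 3 Preliminaries

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix. We write $u^\dagger$ for the conjugate transpose and $\rho(\cdot)$ for the spectral radius. Inequalities between symmetric matrices refer to the semidefinite order.

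### 3.1 Problem setup

Write $z=(x,y)$. Let $f$ be twice continuously differentiable near $z^*$, with

$$\nabla^2f(z^*)=\begin{pmatrix}C&B\\B^\top&-A\end{pmatrix}.$$

**Definition 3.1** (Fiez et al., 2020)**.** We call $z^*$ a *differential Stackelberg equilibrium* when $\nabla f(z^*)=0$ and both $A$ and $S:=C+BA^{-1}B^\top$ are positive definite.

The Schur complement $S$ is the Hessian at $x^*$ of the primal function, obtained by maximizing $f$ locally over $y$. Fix $L\ge\max\{\|A\|,\|B\|,\|C\|\}$ and set

$$\mu=\lambda_{\min}(A),\qquad \mu_x=\min\{L,\lambda_{\min}(S)\},\qquad \kappa=L/\mu,\qquad \kappa_x=L/\mu_x.$$

We refer to $(L,\mu,\mu_x)$ as the parameters of $z^*$. Both condition numbers are at least one.

**Learning dynamics.** Let $r=\eta_y/\eta_x$ and $F=(-\nabla_xf,\ r\nabla_yf)$. With exact gradients, GDA and EG iterate $z^{k+1}=G(z^k)$, where respectively

$$G(z)=z+\eta_xF(z)\qquad\text{and}\qquad G(z)=z+\eta_xF\big(z+\eta_xF(z)\big).$$

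Both maps are defined near $z^*$ and fix it. The Jacobian of $F$ at $z^*$ is

$$M=\begin{pmatrix}-C&-B\\rB^\top&-rA\end{pmatrix}. \tag{2}$$

By the chain rule, the Jacobian $N$ of $G$ at $z^*$ is

$$N=I+\eta_xM\quad\text{(GDA)},\qquad N=I+\eta_xM+\eta_x^2M^2\quad\text{(EG)}. \tag{3}$$

## 4 Main results

### 4.1 A necessary condition on the stepsize ratio

We first recall why a ratio of order $\kappa$ is needed. For $L\ge2\mu>0$ and $0<\mu_x\le L$, consider the following scalar game of Li et al. (2022):

$$f(x;y)=-\frac L2x^2+\sqrt{\mu(L+\mu_x)}\,xy-\frac\mu2y^2. \tag{4}$$

Its coupling coefficient is at most $L$, and $S=\mu_x$. The origin is therefore a differential Stackelberg equilibrium with parameters $(L,\mu,\mu_x)$.

**Proposition 4.1.** *If $0<r\le\kappa$, no stepsize $\eta_x>0$ makes GDA locally convergent to the origin on (4). The same holds for EG if, in addition, $4r\mu\mu_x\le(L-r\mu)^2$.*

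The conclusion for GDA is that of Li et al. (2022, Theorem 4.1). For each $r<\kappa$, the extra condition for EG holds when $\mu_x$ is small enough.

### 4.2 The local rate of GDA and EG

The following is Theorem 4.2 of Li et al. (2022), with the numerical constant $c_0=1/64$.

**Theorem 4.2.** *Let $z^*$ be a differential Stackelberg equilibrium with parameters $(L,\mu,\mu_x)$. Let $r\ge2\kappa$, $\eta_x=\frac1{4rL}$ and $\eta_y=\frac1{4L}$. Assume that $M=P^{-1}\Lambda P$ with $\Lambda$ diagonal, and put $C_P=\|P\|\|P^{-1}\|$. Then there is $\delta>0$ such that both GDA and EG, started at any $z^0$ with $\|z^0-z^*\|\le\delta$, satisfy*

$$\|z^T-z^*\|\le C_P\|z^0-z^*\|\left(1-\frac1{64r\kappa_x}\right)^T\qquad\text{for all }T\ge0. \tag{5}$$

*In particular, they reach accuracy $\epsilon$ with $\mathcal O\big(r\kappa_x\log(C_P\|z^0-z^*\|/\epsilon)\big)$ gradient evaluations.*

**Remark 1.** If $M$ is not diagonalizable, (5) still holds with $C_P$ replaced by a constant independent of $T$ and $z^0$.

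**Remark 2.** Suppose only that $r\ge(1+\gamma)\kappa$ for some $0<\gamma\le1$. If both stepsizes are multiplied by $\gamma$, the theorem holds with contraction factor $1-\gamma^2/(64r\kappa_x)$.

Appendix C proves the theorem and both remarks. As Li et al. (2022, Theorem 4.3) observed, the game (4) also shows that the order $r\kappa_x$ cannot be improved.

**Proposition 4.3.** *Run GDA or EG on (4) with the stepsizes of Theorem 4.2. For every $T$, there are arbitrarily small $z^0\ne0$ with $\|z^T\|\ge\big(1-\frac1{r\kappa_x}\big)^T\|z^0\|$.*

Both propositions are proved in Appendix A.

## 5 Analysis through the linearized dynamics

For quadratic $f$, the error obeys $z^{k+1}-z^*=N(z^k-z^*)$. In general the same equation holds to first order, so the task is to bound $\rho(N)$. Two facts about each eigenvalue of $-M$ suffice.

**Lemma 5.1.** *If $r\ge2\kappa$, every eigenvalue $\lambda$ of $-M$ satisfies*

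$$\operatorname{Re}\lambda\ge\frac{\mu_x}2\qquad\text{and}\qquad|\lambda|^2\le3rL\operatorname{Re}\lambda.$$

The first inequality says that every mode decays in continuous time. The second ensures that a step of length $1/(4rL)$ retains a fixed fraction of this decay, for either algorithm.

**Lemma 5.2.** *If $r\ge2\kappa$ and $\eta_x=\frac1{4rL}$, both matrices in (3) satisfy*

$$\rho(N)\le1-\frac1{32r\kappa_x}.$$

Appendix B proves the two lemmas. They take the place of Lemmas 5.2 and 5.3 of Li et al. (2022), and neither requires $M$ to be diagonalizable.

## 6 Conclusion

The tight local rate of GDA and EG follows from comparing the two blocks of an eigenvector. The comparison also explains the threshold $r=\kappa$. When the blocks have equal norm, the damping is the average of the two players' curvatures, which can be as small as $(r\mu-L)/2$.

We have not revisited the stochastic results of Li et al. (2022). As in their theorem, the prefactor $C_P$ and the radius $\delta$ depend on the instance. It would be useful to have an equally short argument with a prefactor explicit in $r$, $\kappa$ and $\kappa_x$.

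## A Proofs of the lower bounds

For the game (4), we have $z^T=N^Tz^0$, where $N^T$ is the $T$-th power of $N$. The two eigenvalues of $-M$ have sum $t=r\mu-L$ and product $d=r\mu\mu_x>0$. Given an eigenvalue $\lambda$, write $w=\eta_x\lambda$. The corresponding eigenvalue of $N$ is $1-w$ for GDA and $1-w+w^2$ for EG.

*Proof of Proposition 4.1.* Since $t\le0$ and $d>0$, some eigenvalue $\lambda\neq0$ has $\operatorname{Re}\lambda\le0$, so $|1-w|>1$. The extra condition says that $t^2\ge4d$. Under it, $\lambda$ is real and negative, so $1-w+w^2>1$. In each case $\rho(N)>1$, which rules out local convergence of a linear iteration. ∎

*Proof of Proposition 4.3.* Now $t\ge r\mu/2$. One eigenvalue has modulus at least $t/2$, so the other satisfies $|\lambda|\le2d/t\le4\mu_x$, that is, $|w|\le1/(r\kappa_x)$. Lemma 5.2 gives $|1-w|\le1$, so both $|1-w|$ and $|1-w(1-w)|$ are at least $1-|w|$. Hence

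$$\|N^T\|\ge\rho(N)^T\ge\left(1-\frac1{r\kappa_x}\right)^T.$$

Take $z^0$ to be any nonzero multiple of a real unit vector attaining $\|N^T\|$. ∎

## B Proofs of the spectral bounds

*Proof of Lemma 5.1.* Put $A_r=rA$ and $B_r=\sqrt r\,B$. Then $S=C+B_rA_r^{-1}B_r^\top$, and $r\ge2\kappa$ gives $2LI\le A_r\le rLI$.

Write a complex eigenvector of $-M$ for $\lambda$ as $(u,\sqrt r\,v)$. Normalize it so that $p=\|u\|^2$ and $q=\|v\|^2$ satisfy $p+q=1$. By (2),

$$Cu+B_rv=\lambda u,\qquad B_r^\top u=A_rv-\lambda v. \tag{6}$$

Multiply these equations by $u^\dagger$ and $v^\dagger$, respectively, and subtract. This gives the first identity,

$$\lambda=u^\dagger Cu+v^\dagger A_rv+2i\operatorname{Im}(u^\dagger B_rv). \tag{7}$$

Since $\|C\|\le L$, $\|B_r\|\le\sqrt r\,L$ and $2\sqrt{pq}\le1$, it follows that

$$2Lq-Lp\le\operatorname{Re}\lambda\le rL,\qquad|\operatorname{Im}\lambda|\le\sqrt r\,L. \tag{8}$$

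Next, (6) gives

$$Su=Cu+B_rA_r^{-1}(A_rv-\lambda v)=\lambda\,(u-B_rA_r^{-1}v).$$

Multiply by $u^\dagger$ and substitute $u^\dagger B_r=v^\dagger A_r-\bar\lambda v^\dagger$, again from (6). This gives the second identity,

$$u^\dagger Su=\lambda(p-q)+|\lambda|^2\,v^\dagger A_r^{-1}v. \tag{9}$$

**Case $p\le q$.** By (8), $\operatorname{Re}\lambda\ge L/2\ge\mu_x/2$, and

$$|\lambda|^2\le rL\operatorname{Re}\lambda+rL^2\le3rL\operatorname{Re}\lambda.$$

**Case $p>q$.** Taking imaginary parts in (9) shows that $\lambda$ is real. As $\lambda\le rL$, both claims follow once we show $\lambda\ge\mu_x$. Since $\mu_x\le L$, we may assume $\lambda\le L$. Using $S\ge\mu_xI$ and $A_r\ge2LI$ in (9), we get

$$0<\mu_xp\le\lambda\theta,\qquad\text{where }\theta=p-\Big(1-\frac\lambda{2L}\Big)q.$$

The first inequality of (8), with $\lambda=\lambda(p+q)$, gives

$$0\le(2L-\lambda)q\le(L+\lambda)p\le2Lp.$$

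Thus $0\le\theta\le p$. It follows that $\lambda>0$, and then that $\mu_xp\le\lambda p$. ∎

*Proof of Lemma 5.2.* The eigenvalues of $N$ are $1-w$ for GDA and $1-w+w^2$ for EG, where $w=\lambda/(4rL)$ and $\lambda$ ranges over the eigenvalues of $-M$. Every complex $w$ satisfies

$$
\begin{aligned}
|1-w|&\le\tfrac12+\tfrac12|1-w|^2\le1-\operatorname{Re}w+|w|^2,\\
|1-w+w^2|=\big|\tfrac34+(w-\tfrac12)^2\big|&\le\tfrac34+\big|w-\tfrac12\big|^2=1-\operatorname{Re}w+|w|^2.
\end{aligned}
\tag{10}
$$

Lemma 5.1 says that $|w|^2\le\frac34\operatorname{Re}w$ and $\operatorname{Re}w\ge\frac1{8r\kappa_x}$. The common right-hand side is therefore at most $1-\frac14\operatorname{Re}w\le1-\frac1{32r\kappa_x}$. ∎

## C Proof of Theorem 4.2

### C.1 The theorem

Let $\alpha=1-\frac1{64r\kappa_x}$, and define the norm $\|h\|_P=\|Ph\|$. Since $N$ is a polynomial in $M$, the matrix $PNP^{-1}$ is diagonal. Its norm is therefore $\rho(N)$, and Lemma 5.2 gives

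$$\|PNP^{-1}\|<\alpha. \tag{11}$$

By the definition of the Jacobian, $G(z^*+h)-z^*=Nh+o(\|h\|)$. Hence there is $\delta_0>0$ such that

$$\|G(z^*+h)-z^*\|_P\le\alpha\|h\|_P\qquad\text{whenever }\|h\|_P\le\delta_0.$$

Set $\delta=\delta_0/\|P\|$. If $\|z^0-z^*\|\le\delta$, then by induction every iterate satisfies $\|z^k-z^*\|_P\le\delta_0$, and

$$\|z^T-z^*\|\le\|P^{-1}\|\,\|z^T-z^*\|_P\le\|P^{-1}\|\,\alpha^T\|z^0-z^*\|_P\le C_P\,\alpha^T\|z^0-z^*\|.$$

This is (5). The complexity bound follows because $\alpha^T\le e^{-T/(64r\kappa_x)}$ and each iteration evaluates at most two gradients. ∎

### C.2 The remarks

*Proof of Remark 1.* The argument above works for any invertible $P$ satisfying (11). Choose a unitary $U$ such that $R=UNU^\dagger$ is upper triangular, and let $P=\operatorname{diag}(s,s^2,\dots,s^{n+m})\,U$. The entries of $PNP^{-1}$ are $s^{j-k}R_{jk}$, so $\|PNP^{-1}\|\to\rho(N)<\alpha$ as $s\to\infty$. Thus (11) holds for large $s$. ∎

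*Proof of Remark 2.* Now $A_r\ge\nu I$ with $\nu=(1+\gamma)L$. Identities (7) and (9) are unchanged, and the first bound in (8) becomes $\operatorname{Re}\lambda\ge\nu q-Lp$.

If $p\le q$, then $\operatorname{Re}\lambda\ge\gamma L/2$. If $p>q$, then $\lambda$ is real, and either $\lambda>\gamma L$ or

$$0\le(\nu-\lambda)q\le(L+\lambda)p\le\nu p.$$

In the latter event, $\theta=p-(1-\lambda/\nu)q$ lies in $[0,p]$ and $\mu_xp\le\lambda\theta$, so $\lambda\ge\mu_x$. In all cases, the remaining bounds in (8) give

$$\operatorname{Re}\lambda\ge\frac{\gamma\mu_x}2,\qquad|\lambda|^2\le\frac{3rL}\gamma\operatorname{Re}\lambda.$$

For $w=\gamma\lambda/(4rL)$, this means $|w|^2\le\frac34\operatorname{Re}w$ and $\operatorname{Re}w\ge\gamma^2/(8r\kappa_x)$. By (10), $\rho(N)\le1-\gamma^2/(32r\kappa_x)$. Appendix C.1 now applies with $\alpha=1-\gamma^2/(64r\kappa_x)$. ∎
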